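# Every Continuous Piecewise Affine Function on a Convex Polyhedron Is the Projected Solution of a Parametric Linear Program: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hempel, Goulart, and Lygeros showed that a continuous piecewise affine function from a convex polyhedron to $\mathbb{R}^n$, with finitely many pieces, is a linear image of the unique solution to a parametric linear program with at most $2n$ variables. We give a short, self-contained proof. The program is written down in one line from the affine pieces and the distances to their regions. A Lipschitz estimate shows that the intended solution is feasible, and a single constraint shows that it is the only minimizer. No convex decomposition or lifting of the partition is constructed. The domain may be unbounded, and the program has $n+1$ variables, which is best possible in general.**

## I. Introduction

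A parametric linear program (PLP) with decision variable $z \in \mathbb{R}^{\hat n}$ and parameter $p \in \mathbb{R}^m$ is a problem of the form

$$\min_{z} \quad c^\top z \qquad \text{s.t.} \quad Fz \le h + Gp. \tag{1}$$

When its minimizer is unique, that minimizer is a continuous piecewise affine (PWA) function of $p$.

Throughout, a function $f\colon \Omega \to \mathbb{R}^n$ is called *continuous PWA* if $\Omega \subseteq \mathbb{R}^m$ is a convex polyhedron, $\Omega$ is the union of finitely many nonempty closed convex polyhedra $\Omega_1,\dots,\Omega_{n_r}$, and

$$f(p) = f_i(p) := L_i p + l_i \qquad \text{for all } p \in \Omega_i. \tag{2}$$

The *local functions* $f_i$ are regarded as affine functions on all of $\mathbb{R}^m$. The *regions* $\Omega_i$ may be unbounded, lower-dimensional or overlapping, and $\Omega = \mathbb{R}^m$ is allowed.

The inverse problem asks for a PLP that generates a prescribed $f$. Hempel, Goulart, and Lygeros [1, Theorem 1] proved that $f$ is always a linear image of the unique solution to a PLP with $\hat n \le 2n$; see also [2]. They write each component of $f$ as a difference of convex (DC) PWA functions and represent the two terms by an epigraph and a hypograph. Most of the work lies in the decomposition. It requires classifying pairs of neighboring regions, refining the partition, distinguishing several cases, and invoking a local-to-global convexity criterion. DC decompositions of PWA functions go back at least to [3], [4]. They can also be obtained from hyperplane arrangements or from the max-min representation theorem [5]; see [6] for an overview.

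A second approach is due to Nguyen, Olaru, Rodriguez-Ayerbe, Hovd, and Necoara [7], [8], to whom the count of $n+1$ variables should be credited. They subdivide the partition, if necessary, so that it is the set of linearity regions of a convex function, called a convex lifting. The constraint set is then the convex hull of the lifted graph of $f$. A related construction for nonlinear functions appears in [9].

The present proof needs neither a decomposition theorem nor a lifting theorem, and it treats all components of $f$ at once on the given regions. It rests on two elementary facts, both proved below: a continuous PWA function is Lipschitz, and a projection of a polyhedron is a polyhedron.

Two ideas are borrowed from DC analysis. Nouiehed, Pang, and Razaviyayn [10, Proposition 11] use Euclidean distances to the regions to show that scalar piecewise smooth functions are DC. Our Lemma 2 is a vector-valued, maximum-norm form of the affine case of their estimate. The sum with one omitted term in our constraints is the standard device for decomposing a maximum of DC functions [11]. Our contribution is to apply these ideas to the residuals $\|x - f_i(p)\|$, with $x$ a decision variable. This yields the PLP directly, together with the uniqueness of its solution. We have not found this argument in the literature.

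*Notation:* We write $\|\cdot\|$ for the maximum norm and for the matrix norm it induces. The $k$-th entry of a vector $v$ is $v^{[k]}$, and $\mathbf{1}$ is the all-ones vector. Inequalities between vectors hold entrywise, and an inequality containing $\pm$ is imposed for both signs. A polyhedron is the solution set of finitely many non-strict affine inequalities.

## II. Extended Inverse Linear Programming

We use the problem formulation of [1].

*Definition 1 (Extended inverse PLP problem):* For a continuous PWA function $f\colon \Omega \to \mathbb{R}^n$, the task is to produce a PLP (1) with solution $\hat f\colon \Omega \to \mathbb{R}^{\hat n}$, together with a matrix $T \in \mathbb{R}^{n \times \hat n}$, such that $f = T\hat f$ on $\Omega$.

Since $n + 1 \le 2n$, the following statement contains [1, Theorem 1].

*Theorem 1 (Extended inverse PLP solution):* Let $f\colon \Omega \to \mathbb{R}^n$ be continuous PWA on a convex polyhedron $\Omega \subseteq \mathbb{R}^m$, bounded or not. There is a PLP (1) with $\hat n = n+1$ variables that has a unique minimizer $\hat f(p)$ for every $p \in \Omega$, and $f(p) = T \hat f(p)$ with $T = \begin{bmatrix} I & 0 \end{bmatrix}$.

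To state the program, set

$$M := \max_{i,k} \|L_k - L_i\|, \qquad d_i(p) := \min_{q \in \Omega_i} \|p - q\|.$$

The decision variable is $z = (x,t) \in \mathbb{R}^n \times \mathbb{R}$, and the program is

$$\begin{aligned} \min_{x,\,t} \quad & t \\ \text{s.t.} \quad & \|x - f_i(p)\| + M \sum_{j \ne i} d_j(p) \le t, \qquad i = 1,\dots,n_r, \\ & p \in \Omega. \end{aligned} \tag{3}$$

Sections II-A and II-B supply the two elementary facts, and Section II-C solves (3).

### A. A Lipschitz Estimate

*Lemma 2 (Error of a local function):* For every $p \in \Omega$ and every $i$,

$$\|f(p) - f_i(p)\| \le M d_i(p).$$

*Proof:* Let $q$ be a point of $\Omega_i$ nearest to $p$. The segment from $q$ to $p$ lies in $\Omega$, and each region meets it in a closed subsegment or not at all. The endpoints of these subsegments cut it into finitely many closed pieces, each contained in some region $\Omega_k$. On such a piece, $f - f_i$ is affine with linear part $L_k - L_i$, so its increment has norm at most $M$ times the length of the piece. The lengths add up to $\|p - q\| = d_i(p)$, and $f - f_i$ vanishes at $q$. ∎

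### B. Linearity of the Constraints

*Lemma 3 (Polyhedral constraint set):* The points $(x,t,p)$ satisfying the constraints of (3) form a polyhedron. Hence (3) is a PLP of the form (1) in the $n+1$ variables $(x,t)$.

*Proof:* The constraints hold exactly when $p \in \Omega$ and there are $q_j \in \Omega_j$ and $s_j \in \mathbb{R}$ such that, for all $i$ and $j$,

$$\pm(p - q_j) \le s_j \mathbf{1}, \qquad \pm\big(x - f_i(p)\big) \le \Big(t - M \sum_{k \ne i} s_k\Big)\mathbf{1}.$$

These conditions form a finite system of affine inequalities in $x$, $t$, $p$, the $q_j$ and the $s_j$. Remove the $s_j$ and the entries of the $q_j$ one at a time by Fourier–Motzkin elimination: keep the inequalities that do not contain the variable, and require each of its lower bounds to be at most each of its upper bounds. What remains is an equivalent finite system of affine inequalities in $(x,t,p)$ alone. ∎

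### C. Proof of Theorem 1

By Lemma 3, it remains only to solve (3). Fix $p \in \Omega$ and put $t^* := M \sum_{j} d_j(p)$, the sum now running over all regions. The $i$-th constraint becomes

$$\|x - f_i(p)\| - M d_i(p) \le t - t^*. \tag{4}$$

By Lemma 2, the point $(f(p), t^*)$ satisfies (4) for every $i$, so it is feasible.

Now choose $i$ with $p \in \Omega_i$. Then $d_i(p) = 0$ and $f_i(p) = f(p)$, so (4) reads

$$\|x - f(p)\| \le t - t^*.$$

Every feasible point therefore has $t \ge t^*$, and $t = t^*$ forces $x = f(p)$. Thus $\hat f(p) = (f(p), t^*)$ is the unique minimizer, and $T\hat f(p) = f(p)$. ∎

The construction is effective, since $M$ is read off from (2) and the elimination in Lemma 3 produces $(F,G,h)$. As in [1], the theorem bounds the number of variables only. The elimination may produce many inequalities.

### D. Application to Control Systems

Consider a system $\xi^+ = f(\xi,u)$ with state $\xi \in \mathbb{R}^n$, where $f$ is continuous PWA on a convex polyhedron of state-input pairs. Taking $p = (\xi,u)$ in (3) gives an equivalent optimization model of the kind proposed in [1], [2]:

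$$(\xi^+, t^*) = \arg\min_{x,\,t} \; t \quad \text{s.t.} \quad F \begin{bmatrix} x \\ t \end{bmatrix} \le h + G \begin{bmatrix} \xi \\ u \end{bmatrix}.$$

The successor state consists of the first $n$ entries of the minimizer.

## III. Numerical Examples

### A. One-Dimensional Example

Let $f\colon \mathbb{R} \to \mathbb{R}$ be the saturation function, with local functions $-1$, $p$, $1$ on $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$. Then $M = 1$ and

$$d_1(p) = \max\{0, p+1\}, \quad d_2(p) = \max\{0, |p|-1\}, \quad d_3(p) = \max\{0, 1-p\}.$$

Program (3) becomes

$$\begin{aligned} \min_{x,\,t} \quad & t \\ \text{s.t.} \quad & |x+1| + \max\{-2p,\; 1-p,\; p-1\} \le t \\ & |x-p| + \max\{1-p,\; 2,\; 1+p\} \le t \\ & |x-1| + \max\{-p-1,\; p+1,\; 2p\} \le t. \end{aligned}$$

Each row stands for six affine inequalities. For every $p \in \mathbb{R}$, the unique solution is $x = f(p)$, $t = 2\max\{1,|p|\}$.

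### B. An Example Requiring $n+1$ Variables

For $n = 1$, it is shown in [1, Section III-A] that an extra variable can be necessary. The next example shows the same for all $m, n \ge 1$.

*Proposition 4 (Sharpness):* Define $f\colon \mathbb{R}^m \to \mathbb{R}^n$ by

$$f^{[k]}(p) := \max\{0,\; 1 - |p^{[1]} - 2k|\}, \qquad k = 1,\dots,n.$$

If a PLP (1) has a unique minimizer $\hat f(p)$ for every $p$, and $f = T\hat f$ for some matrix $T$, then $\hat n \ge n+1$.

*Proof:* Restrict $p$ to the first coordinate axis and treat it as a scalar. Since $f(2k)$ is the $k$-th unit vector, $T$ has rank $n$. If $\hat n \le n$, then $T$ is square and invertible, so

$$\hat f(0) = \hat f(1) = \hat f(3) = 0, \qquad w := \hat f(2) \ne 0.$$

The feasible pairs $(z,p)$ form a convex set. Averaging the solutions at $p = 1$ and $p = 3$ shows that $z = 0$ is feasible at $p = 2$, so uniqueness gives $c^\top w < 0$. Averaging the solutions at $p = 0$ and $p = 2$ shows that $w/2$ is feasible at $p = 1$. Its cost is negative, which contradicts $\hat f(1) = 0$. ∎

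## IV. Conclusion and Outlook

The inverse PLP theorem of [1] follows from the single program (3). A Lipschitz estimate makes the intended solution feasible, and the constraint of a region containing the parameter makes it the unique minimizer. The argument covers every continuous PWA function with finitely many pieces on a convex polyhedron, and it attains the optimal worst-case number of variables.

The proof uses only three properties of the functions $M d_i$: they have polyhedral epigraphs, vanish on $\Omega_i$, and dominate $\|f - f_i\|$ on $\Omega$. It would be useful to know how to choose functions with these properties so that the resulting PLP has few inequalities.

## References

[1] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Every continuous piecewise affine function can be obtained by solving a parametric linear program," in *Proc. European Control Conference*, Zürich, 2013, pp. 2657–2662.

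[2] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Transactions on Automatic Control*, vol. 60, no. 4, pp. 1064–1069, 2015.

[3] D. Melzer, "On the expressibility of piecewise-linear continuous functions as the difference of two piecewise-linear convex functions," *Mathematical Programming Study*, vol. 29, 1986.

[4] A. Kripfganz and R. Schulze, "Piecewise affine functions as a difference of two convex functions," *Optimization*, vol. 18, no. 1, pp. 23–29, 1987.

[5] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge zur Algebra und Geometrie*, vol. 43, 2002. arXiv:math/0009026.

[6] M.-C. Brandenburg, M. Grillo, and C. Hertrich, "Decomposition polyhedra of piecewise linear functions," in *International Conference on Learning Representations*, 2025. arXiv:2410.04907.

[7] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Inverse parametric convex programming problems via convex liftings," in *Proc. 19th IFAC World Congress*, 2014.

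[8] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Constructive solution of inverse parametric linear/quadratic programming problems," *Journal of Optimization Theory and Applications*, vol. 172, 2017.

[9] M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Transactions on Automatic Control*, vol. 53, no. 8, pp. 1963–1967, 2008.

[10] M. Nouiehed, J.-S. Pang, and M. Razaviyayn, "On the pervasiveness of difference-convexity in optimization and statistics," *Mathematical Programming*, vol. 174, 2019. Numbering as in arXiv:1704.03535.

[11] R. Horst and N. V. Thoai, "DC programming: overview," *Journal of Optimization Theory and Applications*, vol. 103, no. 1, pp. 1–43, 1999.
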